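# Sharp separation rates for the identifiability of linearly observation-driven models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douc, Roueff and Sim showed that an interior parameter of a linearly observation-driven model is identifiable exactly when two polynomials have no common root. We ask how far a parameter must lie from the set where this condition fails before $n$ observations can tell. In first order models the familiar answer is $n^{-1/2}$. For every $\varepsilon_n=o(n^{-4/17})$, we construct GARCH(5,5), INGARCH(5,5) and ARMA(4,4) parameters at distance at least $\varepsilon_n$ from this set that are asymptotically indistinguishable from a whole segment of non-identifiable parameters. The exponent $4/17$ is sharp, and it does not deteriorate with the order. We prove a matching upper bound for scalar, causal and invertible conditional mean models of every order, assuming a compact parameter set, bounded fourth moments and a conditional variance bounded below. Both bounds rest on a sharp quantitative Bézout theorem for real polynomials. Its exponent is $17/8$, whereas the exponent $2$ is known to suffice over the complex numbers.

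*Keywords:* identifiability, weak identification, observation-driven models, minimax testing, Bézout identity.

## 1. Introduction

Observation-driven models go back to Cox [5]. In the most widely used ones, such as the GARCH model [4] and its Poisson counterpart, the INGARCH model [8], a scalar hidden variable follows a linear recursion driven by past observations. Douc, Roueff and Sim [6] call them *linearly observation-driven models* (LODMs). They proved under mild assumptions that an interior parameter is identifiable if and only if two polynomials built from the recursion are coprime. This extends a sufficient condition obtained for GARCH in [3]. When coprimeness fails, a segment of parameters shares a single distribution.

This criterion concerns the law of the entire process. A version for $n$ observations needs a margin: the parameter should be at some distance $\varepsilon_n$ from the set $\mathcal N$ where coprimeness fails. For first order models this is the subject of weak identification. In the ARMA(1,1) model the critical distance is $n^{-1/2}$, see [1], and see [13] for the related phenomenon in GARCH(1,1). To our knowledge, the critical distance has not been determined for general orders. One might expect its exponent to tend to zero as the order grows, as happens for estimation in finite mixtures [11].

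We show that the worst case is
$$
\varepsilon_n=n^{-4/17}.
$$
The assumptions are listed in Section 2. They cover Gaussian ARMA models, INGARCH models, and Gaussian GARCH models under a moment restriction. Below this distance we construct identifiable parameters at which no test can confirm identifiability and no valid confidence set shrinks. The construction works for ARMA$(p,p)$ with $p\ge4$, and for GARCH$(p,q)$ and INGARCH$(p,q)$ with $p,q\ge5$ and strictly positive coefficients. Above this distance both tasks are possible, whatever the order.

We also find the exact local rate at every interior point of $\mathcal N$ whose observation coefficients are not all zero, and at every interior point of $\mathcal N$ when $q\ge p$. It is the slowest of the following rates over the common roots.

| Common root | Multiplicity $m$ | Critical distance |
|---|---|---|
| non-real | any | $n^{-m/(4m-2)}$ |
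| real | $1$ | $n^{-1/2}$ |
| real | $2$ or $3$ | $n^{-1/4}$ |
| real | $\ge4$ | $n^{-4/17}$ |

As usual near non-identifiability, we match a two-point lower bound with an inverse inequality (see [11, 15]). Here the inequality compares the smallest singular value of a Sylvester matrix with the distance to $\mathcal N$. Such comparisons are studied in [2].

The closest result is due to Fricain, Hartmann, Ross and Timotin [9]. For polynomials $P,Q$ with bounded coefficients and degrees, they bound the solutions of Bézout's identity by a constant times $(\min_{\mathbb C}(|P|+|Q|))^{-2}$. We borrow their method of integrating along circular arcs that separate the roots. Their bound suggests the universal rate $n^{-1/4}$. However, their minimum measures the distance to *complex* pairs with a common root, and statistical parameters are real, a distinction familiar in control theory [12]. We show that the exponent $2$ is false for the real distance and that the best exponent is $17/8$.

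Section 2 sets out the model and the assumptions, and Section 3 recalls three examples. Section 4 contains the main results and the construction. We return to the examples in Section 5. The remaining proofs are gathered in Section 6.

## 2. Preliminaries

### 2.1. The model and its assumptions

Fix integers $p,q\ge1$, closed sets $\mathsf X,\mathsf U\subset\mathbb R$, a Polish space $\mathsf Y$, a measurable map $\Upsilon:\mathsf Y\to\mathsf U$ and a probability kernel $G$ from $\mathsf X$ to $\mathsf Y$. We work with the standard LODM of [6].

**Definition 1** (LODM). For $\theta=(\omega,a_{1:p},b_{1:q})$, the model equations are
$$
Y_k\mid\mathcal F_k\sim G(X_k;\cdot),\qquad U_k=\Upsilon(Y_k),\qquad
X_k=\omega+\sum_{i=1}^pa_iX_{k-i}+\sum_{i=1}^qb_iU_{k-i},
\tag{2.1}
$$
where $\mathcal F_k=\sigma(X_j,Y_{j-1}:j\le k)$. The parameter set $\Theta\subset\mathbb R^{1+p+q}$ is compact, and for $\theta\in\Theta$ the recursion maps $\mathsf X^p\times\mathsf U^q$ into $\mathsf X$.

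We write
$$
A_\theta(z)=1-\sum_{i=1}^pa_iz^i,\qquad B_\theta(z)=\sum_{i=1}^qb_iz^i,
$$
and denote the Kullback–Leibler divergence by $\mathrm{KL}$. Our assumptions are the following.

- **(A-1)** For each $\theta\in\Theta$, (2.1) has a unique stationary solution, with law $\mathbb P^\theta$, and $\sup_{\theta\in\Theta}\mathbb E^\theta[U_0^4]<\infty$.
- **(A-2)** For each $\theta\in\Theta$, $A_\theta$ has no zero in the closed unit disc.
- **(A-3)** There is $K$ such that $\mathrm{KL}(G(x;\cdot)\,\|\,G(x';\cdot))\le K(x-x')^2$ for all $x,x'\in\mathsf X$.
- **(A-4)** There is $v>0$ such that, for all $x\in\mathsf X$ and $Y\sim G(x;\cdot)$, the variable $\Upsilon(Y)$ has mean $x$ and variance at least $v$. For each $\theta\in\Theta$, $A_\theta-B_\theta$ has no zero in the closed unit disc.

The lower bound does not use (A-4), and the upper bound does not use (A-3). We observe $Y_{1:n}$, whose law is denoted by $\mathbb P^\theta_n$.

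### 2.2. Distance to non-identifiability

For any $\theta\in\mathbb R^{1+p+q}$, set
$$
P_\theta(z)=z^p-\sum_{i=1}^pa_iz^{p-i},\qquad Q_\theta(z)=\sum_{i=1}^qb_iz^{q-i}.
$$
The identifiability condition of [6] is that these polynomials have no common complex root.

**Definition 2** (Separation rate). Let $\mathcal N$ be the closed set of all $\theta\in\mathbb R^{1+p+q}$ for which $P_\theta$ and $Q_\theta$ have a common complex root. Let $\delta(\theta)$ be the Euclidean distance from $\theta$ to $\mathcal N$. Define
$$
\mathcal R_n(\varepsilon)=\inf_\phi\Big\{\sup_{\theta\in\Theta\cap\mathcal N}\mathbb E^\theta[\phi]+\sup_{\theta\in\Theta,\ \delta(\theta)\ge\varepsilon}\mathbb E^\theta[1-\phi]\Big\},
$$
where $\phi$ ranges over the tests based on $Y_{1:n}$ and $\sup\emptyset=0$. A sequence $\varepsilon_n^*$ is the *separation rate* if $\mathcal R_n(\varepsilon_n)\to1$ whenever $\varepsilon_n/\varepsilon_n^*\to0$, and $\mathcal R_n(\varepsilon_n)\to0$ whenever $\varepsilon_n/\varepsilon_n^*\to\infty$.

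**Definition 3** (Exponent $\kappa$). Let $\zeta$ be a root of multiplicity $m$ of the greatest common divisor of $P_\theta$ and $Q_\theta$. (This divisor is $P_\theta$ if $Q_\theta=0$.) The exponent of $\zeta$ is
$$
\begin{cases}
2-1/m&\text{if }\zeta\notin\mathbb R,\\
1&\text{if }\zeta\in\mathbb R\text{ and }m=1,\\
2&\text{if }\zeta\in\mathbb R\text{ and }m\in\{2,3\},\\
17/8&\text{if }\zeta\in\mathbb R\text{ and }m\ge4.
\end{cases}
$$
We let $\kappa(\theta)$ be the largest exponent of a common root, with $\kappa(\theta)=1$ for $\theta\notin\mathcal N$. We set $\kappa(\Theta)=\max_{\theta\in\Theta}\kappa(\theta)$.

### 2.3. Notation and elementary facts

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. These may depend on the model, including $p$, $q$ and $\Theta$, and on a fixed base point. They never depend on $n$ or on the varying parameters. The norm $\|F\|$ of a polynomial is the Euclidean norm of its coefficients.

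We use three standard facts about polynomials of bounded degree.

- If $F$ is monic with bounded coefficients, then $\|FE\|\asymp\|E\|$.
- A monic polynomial of degree $k$ has maximum modulus at least $r^k$ on any closed disc of radius $r$.
- Doubling the radius of a disc multiplies the maximum modulus of $F$ on it by at most $2^{\deg F}$.

Under (A-2), the Taylor coefficients of $1/A_\theta$ decay geometrically, uniformly on $\Theta$. Put
$$
C_\theta(z)=\frac{B_\theta(z)}{A_\theta(z)}=\sum_{j\ge1}c_j(\theta)z^j,\qquad \mu(\theta)=\frac{\omega}{P_\theta(1)}.
$$
If (A-1) also holds, iterating (2.1) gives
$$
X_k=\mu(\theta)+\sum_{j\ge1}c_j(\theta)U_{k-j}\qquad\mathbb P^\theta\text{-a.s.}
\tag{2.2}
$$
In particular $\mathbb E^\theta[X_0^4]$ is bounded on $\Theta$.

We equip $\Theta$ with the pseudo-metric
$$
\Delta(\theta,\theta')=|\mu(\theta)-\mu(\theta')|+\sum_{j\ge1}|c_j(\theta)-c_j(\theta')|.
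$$
The polynomial $A_\theta A_{\theta'}(C_{\theta'}-C_\theta)$ has the coefficients of $P_\theta Q_{\theta'}-P_{\theta'}Q_\theta$ in reverse order. Hence
$$
\sum_{j\ge1}|c_j(\theta)-c_j(\theta')|\asymp\|P_\theta Q_{\theta'}-P_{\theta'}Q_\theta\|\asymp\|C_\theta-C_{\theta'}\|_{L^2},
\tag{2.3}
$$
where the last norm is taken on the unit circle.

## 3. Examples

The assumptions are checked for the following models in Section 5.

**ARMA.** Take $p=q$, $\mathsf X=\mathsf U=\mathsf Y=\mathbb R$, $\Upsilon(y)=y$ and $G(x;\cdot)=\mathrm N(x,1)$. Then $Y$ is a Gaussian ARMA$(p,p)$ process with autoregressive polynomial $A_\theta-B_\theta$ and moving average polynomial $A_\theta$. We allow any compact $\Theta$ on which neither polynomial vanishes in the closed unit disc.

**INGARCH.** Here $G(x;\cdot)$ is the Poisson law with mean $x$, and $\Upsilon(y)=y$.

**GARCH.** Here $G(x;\cdot)=\mathrm N(0,x)$ and $\Upsilon(y)=y^2$.

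In the last two models we take $\mathsf U=[0,\infty)$ and $\mathsf X=[\min_\Theta\omega,\infty)$. We allow any compact subset $\Theta$ of
$$
\Big\{\omega>0,\ a_i\ge0,\ b_i\ge0,\ \sum_ia_i+\mathrm m_4\sum_ib_i<1\Big\},
\tag{3.1}
$$
where $\mathrm m_4=1$ for INGARCH and $\mathrm m_4=105^{1/4}$ for GARCH.

## 4. Main results

### 4.1. Statistical setting

We begin with the lower bound.

**Theorem 4.** *Assume (A-1), (A-2) and (A-3). Let $\theta_0\in\mathcal N$ be an interior point of $\Theta$, and suppose that $Q_{\theta_0}\ne0$ or $q\ge p$. Put $\kappa=\kappa(\theta_0)$. There is $c>0$ such that the following holds for every positive sequence $\varepsilon_n=o(n^{-1/(2\kappa)})$.*

*(i) For large $n$ there are a parameter $\theta_n\in\Theta$ with $\delta(\theta_n)\ge\varepsilon_n$ and a segment $I_n\subset\Theta\cap\mathcal N$ of length at least $c$ such that*
$$
\sup_{\theta'\in I_n}\|\mathbb P_n^{\theta_n}-\mathbb P_n^{\theta'}\|_{\mathrm{TV}}\to0.
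$$
*In particular $\mathcal R_n(\varepsilon_n)\to1$.*

*(ii) Every confidence set with coverage at least $1-\alpha$ on $\Theta$ has diameter at least $c$ with $\mathbb P^{\theta_n}$-probability at least $1-2\alpha-o(1)$.*

*(iii) Moreover, for $0\le\kappa'<\kappa$, there is no estimator $\hat\theta_n$ such that $\sqrt n\,\delta(\theta)^{\kappa'}|\hat\theta_n-\theta|$ is bounded in $\mathbb P^\theta$-probability uniformly over $\Theta$.*

Each assertion has a converse.

**Theorem 5.** *Assume (A-1), (A-2) and (A-4), and put $\kappa=\kappa(\Theta)\le17/8$. There is $C<\infty$ such that the following holds.*

*(i) If $n^{1/(2\kappa)}\varepsilon_n\to\infty$, then $\mathcal R_n(\varepsilon_n)\to0$.*

*(ii) For each $\alpha\in(0,1)$ there is a confidence set $\mathcal C_n$ such that, for all $\theta\in\Theta$,*
$$
\mathbb P^\theta\Big(\theta\in\mathcal C_n\ \text{ and }\ \delta(\theta)^\kappa\operatorname{diam}\mathcal C_n\le\frac{C}{\alpha\sqrt n}\Big)\ge1-\alpha.
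$$

*(iii) There is an estimator such that $\mathbb P^\theta(\sqrt n\,\delta(\theta)^\kappa|\hat\theta_n-\theta|>\lambda)\le C/\lambda$ for all $\theta\in\Theta$, $n\ge1$ and $\lambda>0$.*

**Corollary 6.** *Assume (A-1)–(A-4) and let $\theta_0$ be as in Theorem 4. On every sufficiently small closed ball centred at $\theta_0$, the separation rate is $n^{-1/(2\kappa(\theta_0))}$. If $\kappa(\theta_0)=17/8$, the separation rate on the whole of $\Theta$ is $n^{-4/17}$.*

*Proof.* By the two theorems, it suffices to check that $\kappa(\theta)\le\kappa(\theta_0)$ for $\theta$ near $\theta_0$. Each common root $\xi$ for $\theta$ is close to a common root $\zeta$ for $\theta_0$ of at least the same multiplicity. If $\xi$ is real, so is $\zeta$. If $\xi$ is non-real and $\zeta$ is real, then $\bar\xi$ is also close to $\zeta$. In that case $\zeta$ is multiple and has exponent at least $2$, which exceeds that of $\xi$. ∎

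**Remark 1.**

1. Only the exponent is uniform in the order. The constants depend on $(p,q)$.
2. The step from (i) to (ii) in Theorem 4 is the classical argument for confidence sets near non-identifiability, see [7].
3. We do not treat the vector models of [6]. For linear systems, the examples in [14] show that the dimension can strongly affect the difficulty of identification.

### 4.2. Polynomial setting

Let $\sigma(\theta)$ be the infimum of
$$
\frac{\|P_\theta g-Q_\theta f\|}{\|f\|+\|g\|}
$$
over non-zero pairs of complex polynomials with $\deg f\le p-1$ and $\deg g\le q-1$. Up to a bounded factor, this is the smallest singular value of a Sylvester matrix. It vanishes exactly on $\mathcal N$.

If $P_{\theta'}$ and $Q_{\theta'}$ have a common root $\zeta$, we may take $f=P_{\theta'}/(z-\zeta)$, which is monic, and $g=Q_{\theta'}/(z-\zeta)$. For $\theta,\theta'$ in a bounded set, this gives
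$$
\sigma(\theta)\lesssim\|P_\theta Q_{\theta'}-P_{\theta'}Q_\theta\|\qquad\text{whenever }\theta'\in\mathcal N.
\tag{4.1}
$$

**Theorem 7.** *Let $\theta_0\in\mathbb R^{1+p+q}$ and $\kappa=\kappa(\theta_0)$.*

*(i) We have $\sigma(\theta)\gtrsim\delta(\theta)^\kappa$ on a neighbourhood of $\theta_0$.*

*(ii) Suppose that $\theta_0\in\mathcal N$, and that $Q_{\theta_0}\neq0$ or $q\ge p$. Then every neighbourhood of $\theta_0$ contains a point $\bar\theta$ with the following property. For small $\varepsilon>0$ there are $\theta_\varepsilon\in\mathbb R^{1+p+q}$ and $\theta'_\varepsilon\in\mathcal N$, both tending to $\bar\theta$ as $\varepsilon\to0$, such that*
$$
\delta(\theta_\varepsilon)\ge\varepsilon,\qquad
\|P_{\theta_\varepsilon}Q_{\theta'_\varepsilon}-P_{\theta'_\varepsilon}Q_{\theta_\varepsilon}\|\lesssim\varepsilon^\kappa.
$$

By (4.1), the exponent in (i) cannot be lowered at the points covered by (ii). Assertion (i) is proved in Section 6.1. We now give the construction behind (ii).

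For real polynomials $W,R$, put
$$
\Lambda_{W,R}(z)=|W(z)|+|R(z)|+\frac{|\operatorname{Im}W(z)|+|\operatorname{Im}R(z)|}{|\operatorname{Im}z|},
$$
where the last term is omitted for real $z$. This quantity measures the real perturbation needed to make $z$ a common root.

**Lemma 8.** *Let $D_0$ be a polynomial of degree $d$ of one of the following forms:*

- *$D_0=(z-\zeta)^d$ with $\zeta$ real and $d=1,2,4$, in which case we put $\kappa=1,2,17/8$ respectively;*
- *$D_0=(z-\zeta)^m(z-\bar\zeta)^m$ with $\zeta$ non-real, in which case we put $\kappa=2-1/m$.*

*There are $\ell>0$ and, for small $t>0$, real monic polynomials $W,\tilde W$ of degree $d$ and real polynomials $R,\tilde R$ of degree less than $d$, with the following properties. Both $(W,R)$ and $(\tilde W,\tilde R)$ tend to $(D_0,0)$ as $t\to0$, the polynomials $\tilde W$ and $\tilde R$ have a common root, and*
$$
\inf_{z\in\mathbb C}\Lambda_{W,R}(z)\gtrsim t^\ell,\qquad\|W\tilde R-\tilde WR\|\lesssim t^{\ell\kappa}.
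$$

*Proof.* In the real cases a translation reduces the problem to $\zeta=0$. We write $\Lambda=\Lambda_{W,R}$.

**Real root, $d=1$.** Take $W=\tilde W=z$, $R=t$, $\tilde R=0$ and $\ell=1$.

**Real root, $d=2$.** Take $W=z^2+t$, $\tilde W=z^2$, $R=\tilde R=tz$ and $\ell=1$. We have $W\ge t$ on the real line, and $\operatorname{Im}R(z)/\operatorname{Im}z=t$ off it. Hence $\Lambda\ge t$. Also $W\tilde R-\tilde WR=t^2z$.

**Real root, $d=4$.** Take $\ell=8$ and
$$
D=z^2+t^4,\qquad W=D^2-t^8z,\qquad R=t^3(z+t^2)D.
\tag{4.2}
$$
Set $s=(4+t^2)/(2+t^2)$ and $L=D^2+st^2zD-t^8z-st^{10}$. Using $z^2=D-t^4$, we find
$$
W\cdot(D+st^2z)=DL+st^{14}.
$$
Moreover $L(-t^2)=t^8\big(4+t^2-s(2+t^2)\big)=0$. Thus
$$
\tilde W=\frac{zL}{z+t^2},\qquad\tilde R=t^3z(D+st^2z)
$$
are polynomials with the required degrees and limits. They both vanish at $0$, and
$$
W\tilde R-\tilde WR=s\,t^{17}z.
$$

It remains to prove that $\inf\Lambda\gtrsim t^8$. If this fails, there are a sequence $t\to0$ and points $z=z_t$ with $\operatorname{Im}z\ge0$ and $\Lambda(z)=o(t^8)$. Since $W(z)\to0$ and the coefficients of the monic polynomial $W$ tend to those of $z^4$, we have $z\to0$. Then $D(z)^2=W(z)+t^8z=o(t^8)$, so that $z/t^2\to\mathrm i$. In particular $\operatorname{Im}z\sim t^2$, and therefore $\operatorname{Im}W(z)$ and $\operatorname{Im}R(z)$ are both $o(t^{10})$.

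With $w=D(z)/t^5$, these two relations read
$$
\operatorname{Im}(w^2)\to1,\qquad\operatorname{Im}\big((1+z/t^2)\,w\big)\to0.
$$
The first gives $\liminf|w|\ge1$. The second then gives $\operatorname{Im}((1+\mathrm i)w/|w|)\to0$, that is, $(w/|w|)^2\to-\mathrm i$. So $\operatorname{Im}(w^2)$ is eventually negative, a contradiction.

**Non-real root.** The Taylor polynomial of order $m-1$ of $(1-u)^{-m}$ has degree exactly $m-1$. Let $\varphi$ be its monic multiple. Then
$$
(u-1)^m\varphi(u)=u^m\chi(u)+c_0,
$$
where $c_0$ is a constant and $\chi$ is monic of degree $m-1$. With $w=z-\zeta$, put
$$
F=w^m,\quad H=(w-t)^m,\quad\tilde F=w\,t^{m-1}\varphi(w/t),\quad\tilde H=w\,t^{m-1}\chi(w/t).
$$
All four polynomials tend to $w^m$, and $\tilde FH-F\tilde H=c_0t^{2m-1}w$.

Let a star denote conjugation of the coefficients of a polynomial in $z$. Define
$$
W=FF^*,\quad R=HH^*-W,\quad\tilde W=\tilde F\tilde F^*,\quad\tilde R=\tilde H\tilde H^*-\tilde W.
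$$
Then $\tilde W(\zeta)=\tilde R(\zeta)=0$, and
$$
W\tilde R-\tilde WR=(F\tilde H)(F\tilde H)^*-(\tilde FH)(\tilde FH)^*
$$
has norm $O(t^{2m-1})$.

On the closed upper or lower half-plane containing $\zeta$, we have $|F^*|,|H^*|\ge|\operatorname{Im}\zeta|^m$ and $|F|\vee|H|\ge(t/2)^m$. By symmetry, $\Lambda\ge|W|\vee|W+R|\gtrsim t^m$ on all of $\mathbb C$. We take $\ell=m$. ∎

*Proof of Theorem 7(ii).* Choose a common root with exponent $\kappa$. It provides a polynomial $D_0$ as in Lemma 8, with the same $\kappa$, such that $P_{\theta_0}=D_0P_1$ and $Q_{\theta_0}=D_0Q_1$.

By assumption, either $d\le q-1$ or $d=p=q$. In the first case we add an arbitrarily small constant to $Q_1$ to make it coprime with $P_1$. In the second case $P_1=1$ and $Q_1=0$, and we change nothing. Let $\bar\theta$ be the resulting parameter.

Take real polynomials $S,T$ with
$$
P_1T-Q_1S=1,\qquad\deg S<p-d,
$$
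choosing $S=0$ and $T=1$ if $p=d$. Then $\deg T\le\max(0,q-2-d)$. With the polynomials of Lemma 8, set
$$
P=P_1W+SR,\qquad Q=Q_1W+TR,
$$
and define $(\tilde P,\tilde Q)$ from $(\tilde W,\tilde R)$ in the same way.

The polynomials $P,\tilde P$ are monic of degree $p$, and $Q,\tilde Q$ have degree at most $q-1$. Keeping the intercept of $\bar\theta$, we obtain parameters $\theta,\theta'$ that tend to $\bar\theta$. We have $\theta'\in\mathcal N$ and
$$
P\tilde Q-\tilde PQ=W\tilde R-\tilde WR.
$$

Let $(P^\circ,Q^\circ)$ correspond to a point of $\mathcal N$ nearest to $\theta$, and let $z$ be a common root of this pair. Then $z$ stays bounded. Since $W=TP-SQ$ and $R=P_1Q-Q_1P$,
$$
W(z)=\big[T(P-P^\circ)-S(Q-Q^\circ)\big](z),\qquad
R(z)=\big[P_1(Q-Q^\circ)-Q_1(P-P^\circ)\big](z).
$$
The brackets are real polynomials of norm $O(\delta(\theta))$. A real polynomial $E$ of bounded degree satisfies $|E(z)|\lesssim\|E\|$ and $|\operatorname{Im}E(z)|\lesssim\|E\|\,|\operatorname{Im}z|$ for bounded $z$. Hence
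$$
t^\ell\lesssim\Lambda_{W,R}(z)\lesssim\delta(\theta).
$$
We conclude by taking $t^\ell$ equal to a large constant times $\varepsilon$. ∎

### 4.3. From polynomials to distributions

The next two lemmas, proved in Sections 6.2 and 6.3, give $\Delta$ its statistical meaning.

**Lemma 9.** *Assume (A-1), (A-2) and (A-3). If $\Delta(\theta,\theta')=0$, then $\mathbb P^\theta=\mathbb P^{\theta'}$. If $\theta_n,\theta_n'\in\Theta$ converge to the same limit and $\sqrt n\,\Delta(\theta_n,\theta_n')\to0$, then $\|\mathbb P_n^{\theta_n}-\mathbb P_n^{\theta_n'}\|_{\mathrm{TV}}\to0$.*

**Lemma 10.** *Assume (A-1), (A-2) and (A-4). There are a constant $C_0$ and a $\Theta$-valued estimator $\hat\theta_n$ such that*
$$
\mathbb P^\theta\big(\sqrt n\,\Delta(\hat\theta_n,\theta)>\lambda\big)\le C_0/\lambda\qquad\text{for all }\theta\in\Theta,\ n\ge1,\ \lambda>0.
$$

*Proof of Theorem 4.* Apply Theorem 7(ii) with $\bar\theta$ in the interior of $\Theta$. For every parameter constructed in this proof, we choose the intercept $\omega=\mu(\bar\theta)P_\theta(1)$. This affine constraint makes $\mu$ constant. It affects neither $\delta$ nor the convergence to $\bar\theta$. By (2.3),
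$$
\Delta(\theta_\varepsilon,\theta'_\varepsilon)\lesssim\varepsilon^\kappa.
$$

Let $F$ be a real monic common factor of $P_{\theta'_\varepsilon}$ and $Q_{\theta'_\varepsilon}$ of degree one or two. As in [6], we move this factor. The pairs
$$
\Big(\frac{F+\tau}{F}\,P_{\theta'_\varepsilon},\ \frac{F+\tau}{F}\,Q_{\theta'_\varepsilon}\Big),\qquad0\le\tau\le c,
$$
describe a segment $[\theta'_\varepsilon,\theta''_\varepsilon]\subset\mathcal N$ of $\Delta$-diameter zero. Its length is at least $c$, because $P_{\theta'_\varepsilon}/F$ is monic, and is at most a constant times $c$. We fix $c$ so small that the segment lies in $\Theta$ for all small $\varepsilon$.

Take $\varepsilon=\varepsilon_n$. Lemma 9 gives the convergence in (i). The two error probabilities of any test between two laws sum to at least one minus their total variation distance, so $\mathcal R_n(\varepsilon_n)\to1$.

The two end points of $I_n$ have the same law. Under this law the confidence set contains both of them with probability at least $1-2\alpha$. Assertion (ii) now follows from (i).

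For (iii), take instead $\varepsilon=n^{-\gamma}$ with
$$
\frac1{2\kappa+2}<\gamma<\frac1{2\kappa'+2}.
$$
Let $\theta^*_\varepsilon$ be the point of $[\theta_\varepsilon,\theta''_\varepsilon]$ at distance $\varepsilon/2$ from $\theta_\varepsilon$. Then $\theta^*_\varepsilon\to\bar\theta$ and $\delta(\theta^*_\varepsilon)\ge\varepsilon/2$. Since $P_\theta Q_{\theta'}-P_{\theta'}Q_\theta$ is linear in $\theta'-\theta$, (2.3) gives
$$
\Delta(\theta_\varepsilon,\theta^*_\varepsilon)\lesssim\varepsilon\,\Delta(\theta_\varepsilon,\theta''_\varepsilon)\lesssim\varepsilon^{\kappa+1}=o(n^{-1/2}).
$$
By Lemma 9, any estimator errs by at least $\varepsilon/4$, with probability at least $1/2-o(1)$, at one of these two parameters. Since $\sqrt n\,\varepsilon^{\kappa'+1}\to\infty$, this proves (iii). ∎

*Proof of Theorem 5.* The function $\delta$ is bounded on $\Theta$. Theorem 7(i) and compactness therefore give $\sigma\gtrsim\delta^\kappa$ on $\Theta$.

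Take $f=P_{\theta'}-P_\theta$ and $g=Q_{\theta'}-Q_\theta$ in the definition of $\sigma(\theta)$, and note that $|\omega-\omega'|\lesssim|\mu(\theta)-\mu(\theta')|+\|f\|$. With (2.3), this gives the first of the following bounds on $\Theta\times\Theta$. The second comes from (4.1).
$$
\delta(\theta)^\kappa|\theta-\theta'|\lesssim\Delta(\theta,\theta'),\qquad
\delta(\theta)^\kappa\lesssim\Delta(\theta,\theta')\ \text{ if }\theta'\in\mathcal N.
\tag{4.3}
$$

Assertion (iii) follows from the first bound and Lemma 10. Next let
$$
\mathcal C_n(\lambda)=\{\theta'\in\Theta:\sqrt n\,\Delta(\hat\theta_n,\theta')\le\lambda\}.
$$
This set covers the true parameter with probability at least $1-C_0/\lambda$, and its $\Delta$-diameter is at most $2\lambda/\sqrt n$. The choice $\lambda=C_0/\alpha$ and the first bound in (4.3) give (ii).

For (i), put $\lambda_n=(\sqrt n\,\varepsilon_n^\kappa)^{1/2}\to\infty$, and reject when $\mathcal C_n(\lambda_n)\cap\mathcal N=\emptyset$. By the second bound in (4.3), for large $n$ this test is correct under either hypothesis whenever $\mathcal C_n(\lambda_n)$ covers the true parameter. Hence $\mathcal R_n(\varepsilon_n)\le2C_0/\lambda_n\to0$. ∎

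## 5. Applications

### 5.1. ARMA models

**Theorem 11.** *Consider the Gaussian ARMA$(p,p)$ model of Section 3, and suppose that the white noise parameter $\theta=0$ is interior to $\Theta$. The separation rate is $n^{-1/2}$ for $p=1$, $n^{-1/4}$ for $p=2,3$, and $n^{-4/17}$ for every $p\ge4$.*

*Proof.* Assumption (A-1) is the standard theory of causal ARMA equations, and (A-2)–(A-4) are immediate. At $\theta_0=0$ we have $P_{\theta_0}=z^p$ and $Q_{\theta_0}=0$. So $0$ is a real common root of the largest possible multiplicity, and $\kappa(\theta_0)=\kappa(\Theta)$. Theorems 4 and 5 apply. ∎

### 5.2. GARCH and INGARCH models

The positivity constraints do not remove the worst case.

**Theorem 12.** *Consider the GARCH$(p,q)$ or INGARCH$(p,q)$ model of Section 3, with $\Theta$ a compact subset of (3.1).*

*(i) For all orders, $\mathcal R_n(\varepsilon_n)\to0$ whenever $n^{4/17}\varepsilon_n\to\infty$.*

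*(ii) Let $p,q\ge2$. For $\omega>0$ and small $u>0$, the parameter $\theta_0$ given by*
$$
P_{\theta_0}(z)=(z+u)^{p-1}(z-pu),\qquad Q_{\theta_0}(z)=u\,(z+u)^{q-1}
$$
*is interior to (3.1). If $p\wedge q\ge5$, the separation rate is $n^{-4/17}$ for every $\Theta$ having $\theta_0$ in its interior. On small closed balls centred at $\theta_0$, it is $n^{-1/4}$ if $p\wedge q\in\{3,4\}$, and $n^{-1/2}$ if $p\wedge q=2$.*

*Proof.* Since $\sum a_i+\sum b_i<1$, the conditions on zeros in (A-2) and (A-4) hold. The conditional mean of $\Upsilon(Y)$ is $x$, and its variance is $x$ or $2x^2$, so (A-4) holds. The inequality $\log y\le y-1$ bounds the divergence in (A-3) by $(x-x')^2/x'$ in the Poisson case and by $(x-x')^2/(2xx')$ in the Gaussian case. This gives (A-3).

For (A-1) we recall the usual coupling argument. The process $Z_k=(X_{(k-p+1):k},U_{(k-q+1):(k-1)})$ is a Feller Markov chain. In both models the law of $\Upsilon(Y)$ increases stochastically with its mean $x$. Run two copies from deterministic states, using quantile transforms of the same uniform variables. Then $\mathbb E|U_k-U_k'|=\mathbb E|X_k-X_k'|$, and (2.1) shows that these expectations tend to zero. So there is at most one invariant law.

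In both models $\|U_k\|_{L^4}\le\mathrm m_4\|X_k\|_{L^4}+2$. Indeed the eighth moment of $\mathrm N(0,1)$ is $105$, and the fourth Poisson moment is $x^4+6x^3+7x^2+x\le(x+2)^4$. By Minkowski's inequality and (3.1), the fourth moments of a chain with a fixed initial state are bounded uniformly in $k$ and $\theta$. The Krylov–Bogolyubov theorem and Fatou's lemma yield an invariant law with the same bound. Thus (A-1) holds, and Theorem 5 gives (i).

At $\theta_0$, the coefficients are
$$
a_k=u^k\Big(p\binom{p-1}{k-1}-\binom{p-1}{k}\Big),\qquad b_k=u^k\binom{q-1}{k-1}.
$$
They are positive and tend to zero with $u$. The only common root is $-u$, with multiplicity $(p\wedge q)-1$. Corollary 6 gives (ii). ∎

## 6. Postponed proofs

### 6.1. Proof of Theorem 7(i)

Consider the roots of $P_{\theta_0}$, together with those of $Q_{\theta_0}$ if $Q_{\theta_0}\ne0$. Fix $r_0\in(0,1)$ such that distinct points of this set are more than $5r_0$ apart. We take $\theta\notin\mathcal N$ in a small neighbourhood of $\theta_0$, and write $P,Q,\delta$ for $P_\theta,Q_\theta,\delta(\theta)$. Since $\delta$ is bounded, a bound of order $\delta^{-\kappa'}$ implies one of order $\delta^{-\kappa}$ for any $\kappa\ge\kappa'$.

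For a root $\alpha$ of $P$, let $r_\alpha$ be the smaller of $r_0$ and the distance from $\alpha$ to the roots of $Q$. Put
$$
M_\alpha(F)=\max_{|z-\alpha|\le r_\alpha}|F(z)|,\qquad J_\alpha=\frac{r_\alpha}{M_\alpha(P)\,M_\alpha(Q)}.
$$

**Step 1: reduction to a bound on $J_\alpha$.** This step is a variant of the contour method of [9]. Let $E=Pg-Qf$, with $f,g$ as in the definition of $\sigma$. Let $\Omega$ be the union of the open discs $|z-\alpha|<r_\alpha/2$. It contains all roots of $P$, and its closure contains no root of $Q$. Since $E/(PQ)=g/Q-f/P$,
$$
\eta_j:=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\frac{z^jf}{P}\,\mathrm dz=-\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\frac{z^jE}{PQ}\,\mathrm dz.
$$
The $\eta_j$ are the coefficients of the expansion of $f/P$ at infinity. So $f$ is the polynomial part of $P\sum_{j=0}^{p-1}\eta_jz^{-j-1}$, and $\|f\|\lesssim\max_{j<p}|\eta_j|$.

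Take $z\in\partial\Omega$ with $|z-\alpha|=r_\alpha/2$. For any root $\alpha'$ of $P$ we have $r_{\alpha'}\le2|z-\alpha'|$, and so
$$
r_\alpha\le r_{\alpha'}+|\alpha-\alpha'|\le3|z-\alpha'|+r_\alpha/2.
$$
The roots of $Q$ are at distance at least $r_\alpha/2$ from $z$. Hence every root $\xi$ of $PQ$ satisfies $|z-\xi|\ge r_\alpha/6$, which gives $|w-\xi|\le10|z-\xi|$ whenever $|w-\alpha|\le r_\alpha$. It follows that $|P(z)|\gtrsim M_\alpha(P)$ and $|Q(z)|\gtrsim M_\alpha(Q)$.

The part of $\partial\Omega$ on this circle has length at most $\pi r_\alpha$. Thus $\|f\|\lesssim\|E\|\max_\alpha J_\alpha$. Also $\|g\|\lesssim\|Pg\|\lesssim\|E\|+\|f\|$. It therefore suffices to prove that
$$
J_\alpha\lesssim\delta^{-\kappa}\qquad\text{for every root }\alpha\text{ of }P.
\tag{6.1}
$$
We fix $\alpha$, drop it from the notation, and put $x=\operatorname{Re}\alpha$ and $y=|\operatorname{Im}\alpha|$.

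**Step 2: real perturbations.** Changing the constant terms of $P$ and $Q$ shows that
$$
\delta\le|P(\xi)|+|Q(\xi)|\qquad\text{for every real }\xi.
\tag{6.2}
$$
If $p=1$, then $\alpha$ is real, $M(P)=r$ and $M(Q)\ge\delta$. If $q=1$, then $r=r_0$, $M(P)\ge r_0^p$ and $M(Q)=|b_1|\ge\delta$. In both cases $J\lesssim\delta^{-1}$. From now on we assume $p,q\ge2$, so that $P$ and $Q$ may be perturbed by any real affine polynomial.

Let $\xi$ be a root of one of $P,Q$ with $|\xi-\alpha|\le r$. Let $F$ be the other polynomial, and let $M_*$ be the maximum of $|F|$ on the disc $|z-\xi|\le r$. We claim that
$$
\delta\cdot(r\vee|\operatorname{Im}\xi|)\lesssim M_*.
\tag{6.3}
$$
For real $\xi$ this follows from (6.2). Otherwise, subtract from $F$ the real affine polynomial that agrees with it at $\xi$ and $\bar\xi$. This creates a common root. The slope of the affine polynomial is at most $M_*/|\operatorname{Im}\xi|$ in absolute value. If $|\operatorname{Im}\xi|\le r/4$, it is also at most $2M_*/r$, by Cauchy's estimate for the derivative of $F$ on $[\xi,\bar\xi]$. Since $\xi$ is bounded, (6.3) follows.

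Taking $\xi=\alpha$ gives $M(Q)\gtrsim\delta\,(r\vee y)$. If $r=r_0$, then $M(P)\ge r_0^p$, so $J\lesssim\delta^{-1}$ and we are done.

We may thus assume that $Q$ has a root $\beta$ with $|\beta-\alpha|=r$. Apply (6.3) with $\xi=\beta$, noting that then $M_*\le2^pM(P)$ and $r\vee|\operatorname{Im}\beta|\ge(r\vee y)/2$. Altogether,
$$
M(P)\gtrsim\delta\,(r\vee y),\qquad M(Q)\gtrsim\delta\,(r\vee y).
\tag{6.4}
$$

**Step 3: the exponent $17/8$.** By (6.2), we can choose $F\in\{P,Q\}$ with $|F(x)|\ge\delta/2$.

If $y\le2r$, then $|x-\alpha|\le2r$, so $M(F)\gtrsim\delta$. Using (6.4) for the other polynomial, we get
$$
J\lesssim\delta^{-2}.
\tag{6.5}
$$

Suppose now that $y>2r$. The open disc $\mathbb D=\{|z-\alpha|<y/2\}$ contains $\alpha$ and $\beta$, and it does not meet the real axis. Let $k\ge1$ be the number of roots of $F$ in $\mathbb D$, counted with multiplicity. Write $F=F_1F_2$, where $F_1$ is monic and has exactly these roots.

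Since $F$ is real, it has at least $2k$ roots within $3y/2$ of $x$. Its coefficients are bounded, so
$$
\delta\lesssim|F(x)|\lesssim y^{2k}.
\tag{6.6}
$$

If $|z-\alpha|\le r/2$, every root $\xi$ of $F_2$ satisfies $|z-\xi|\ge y/4$, and hence $|x-\xi|\le6|z-\xi|$. Thus $|F_2(z)|\gtrsim|F_2(x)|\gtrsim\delta y^{-k}$ on this disc. The maximum of $|F_1|$ there is at least $(r/2)^k$. Therefore
$$
M(F)\gtrsim\delta\,(r/y)^k.
$$

We also know from (6.4) that $M(F)\gtrsim\delta y$. The geometric mean of these two bounds, with weights $1/k$ and $1-1/k$, is $M(F)\gtrsim\delta\,r\,y^{-1/k}$. Using (6.4) for the other polynomial and then (6.6), we obtain
$$
J\lesssim\delta^{-2}\,y^{-(k-1)/k}\lesssim\delta^{-2-\frac{k-1}{2k^2}}.
\tag{6.7}
$$
Finally $(k-1)/(2k^2)\le1/8$, since this is equivalent to $(k-2)^2\ge0$. So $J\lesssim\delta^{-17/8}$ in all cases.

**Step 4: smaller exponents.** For $\theta$ close enough to $\theta_0$, the root $\alpha$ lies within $r_0$ of a root $\zeta$ of $P_{\theta_0}$. The disc $\mathbb D_0=\{|z-\zeta|\le2r_0\}$ then contains the disc $|z-\alpha|\le r$, and in particular $\beta$. If $Q_{\theta_0}(\zeta)\ne0$, then $Q$ has no zero in $\mathbb D_0$ for $\theta$ near $\theta_0$. Hence $\zeta$ is a common root for $\theta_0$. Let $m$ be its multiplicity in the greatest common divisor.

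Choose $H\in\{P,Q\}$ whose counterpart at $\theta_0$ vanishes to order exactly $m$ at $\zeta$, and let $\tilde H$ be the other polynomial. By continuity of the roots, $H=H_1H_2$, where $H_1$ is monic of degree $m$ with roots close to $\zeta$, and $|H_2|\gtrsim1$ on $\mathbb D_0$. In particular $M(H)\gtrsim r^m$. If $\zeta$ is real, then $H_1$ is real.

*If $\zeta$ is non-real*, then $y\ge r_0$. By (6.4), both $M(H)$ and $M(\tilde H)$ are $\gtrsim\delta$. Hence
$$
J\lesssim\frac{M(H)^{1/m}}{M(H)\,M(\tilde H)}\lesssim\delta^{-(2-1/m)}.
$$

*If $\zeta$ is real and $m=1$*, the only root of $H$ in $\mathbb D_0$ is real and equals $\alpha$ or $\beta$. Applying (6.2) at this root gives $M(\tilde H)\ge\delta$. Since $M(H)\gtrsim r$, we get $J\lesssim\delta^{-1}$.

*If $\zeta$ is real and $m\in\{2,3\}$*, then (6.5) and (6.7) give $J\lesssim\delta^{-2}$ unless $y>2r$ and $k\ge2$. In that remaining case $\delta\lesssim y^4$ by (6.6). The real polynomial $H_1$ has degree at most three, so it has exactly one root in $\mathbb D$. Its other roots are at distance at least $y/4$ from the disc $|z-\alpha|\le r/2$. Thus $M(H)\gtrsim ry^2$, and (6.4) yields
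$$
J\lesssim\delta^{-1}y^{-3}\lesssim\delta^{-7/4}\lesssim\delta^{-2}.
$$

Real roots with $m\ge4$ are covered by Step 3. This proves (6.1). ∎

### 6.2. Proof of Lemma 9

If $\Delta(\theta,\theta')=0$, then by (2.2) the stationary solution for $\theta$ also satisfies (2.1) for $\theta'$. Uniqueness gives $\mathbb P^\theta=\mathbb P^{\theta'}$.

For the second assertion, let $\pi_\theta$ be the invariant law of the Markov chain $Z_k=(X_{(k-p+1):k},U_{(k-q+1):(k-1)})$. It is unique by (A-1).

We first check that $\theta\mapsto\pi_\theta$ is continuous in the quadratic Wasserstein distance $\mathcal W_2$. By (A-3) and Pinsker's inequality, $x\mapsto G(x;\cdot)$ is continuous in total variation. So the transition kernel of the chain is weakly continuous, jointly in the parameter and the state. The laws $\pi_\theta$ have bounded fourth moments and are therefore tight. If $\theta_n\to\theta$, every weak limit point of $\pi_{\theta_n}$ is invariant for $\theta$, and thus equals $\pi_\theta$. The moment bound turns weak convergence into $\mathcal W_2$ convergence.

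Start the recursion from $Z_1=\mathbf z$ and feed it with $U_1,U_2,\dots$. By linearity, its output is
$$
X_k^{\theta,\mathbf z}=\mu(\theta)+\sum_{j=1}^{k-1}c_j(\theta)U_{k-j}+h_k(\theta,\mathbf z),\qquad k\ge1,
$$
where $h_k=\sum_ia_ih_{k-i}$ for $k>p\vee q$. Hence $A_\theta(z)\sum_{k\ge1}h_kz^k$ is a polynomial of degree at most $p\vee q$. It is an affine function of $\mathbf z$ whose coefficients are Lipschitz in $\theta$ on $\Theta$. With (A-2), this gives
$$
\sum_{k\ge1}|h_k(\theta,\mathbf z)-h_k(\theta',\mathbf z')|\lesssim|\mathbf z-\mathbf z'|+(1+|\mathbf z|)\,|\theta-\theta'|.
$$

Let $(Z,Z')$ be an optimal coupling of $\pi_\theta$ and $\pi_{\theta'}$. Consider two laws for $(Z,Z',Y_{1:n})$. Under the first, the observations are generated from $Z$ with parameter $\theta$. Under the second, they are generated from $Z'$ with parameter $\theta'$. The laws of $Y_{1:n}$ are $\mathbb P^\theta_n$ and $\mathbb P^{\theta'}_n$ respectively.

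Data processing, the chain rule and (A-3) yield
$$
\begin{aligned}
\mathrm{KL}(\mathbb P_n^\theta\,\|\,\mathbb P_n^{\theta'})
&\le K\sum_{k=1}^n\mathbb E\big[(X_k^{\theta,Z}-X_k^{\theta',Z'})^2\big]\\
&\lesssim n\,\Delta(\theta,\theta')^2+\mathcal W_2(\pi_\theta,\pi_{\theta'})^2+|\theta-\theta'|^2.
\end{aligned}
$$
Here the expectation is under the first law, for which the $U_k$ have bounded second moments. Along $(\theta_n,\theta'_n)$ the bound tends to zero, and Pinsker's inequality concludes the proof. ∎

### 6.3. Proof of Lemma 10

Put $e_k=U_k-X_k$ and $\Phi_\theta=A_\theta-B_\theta$. The $e_k$ are martingale differences with bounded fourth moments, and $\mathbb E^\theta[e_k^2\mid\mathcal F_k]\ge v$. By (2.1) and (A-4),
$$
U_k=\nu(\theta)+\sum_{j\ge0}\psi_je_{k-j},\qquad\nu(\theta)=\frac{\omega}{\Phi_\theta(1)},\qquad\Psi_\theta(z):=\sum_{j\ge0}\psi_jz^j=\frac{A_\theta(z)}{\Phi_\theta(z)}.
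$$
The $\psi_j$ decay geometrically, uniformly on $\Theta$. Set $g_\theta(h)=\sum_j\psi_j\psi_{j+h}$ and $\rho_\theta(h)=g_\theta(h)/g_\theta(0)$. With $h_0=p+(p\vee q)$, define
$$
\Gamma(\theta)=\big(\nu(\theta),\rho_\theta(1),\dots,\rho_\theta(h_0)\big).
$$

**Step 1: estimation of $\Gamma(\theta)$.** As in [10], working with autocorrelations avoids any mixing assumption on $e_k^2$. Let $\bar U$ be the sample mean, and put
$$
\hat\gamma(h)=\frac1n\sum_{k=1}^{n-h}(U_k-\bar U)(U_{k+h}-\bar U),\qquad
\hat\rho(h)=\frac{\hat\gamma(h)}{\hat\gamma(0)},\qquad S_n=\frac1n\sum_{k=1}^ne_k^2,
$$
with $0/0=0$. Note that $|\hat\rho(h)|\le1$.

We have $\|\bar U-\nu(\theta)\|_{L^2}\lesssim n^{-1/2}$. So for $0\le h\le h_0$, up to an error $O(n^{-1/2})$ in $L^1$, the variable $\hat\gamma(h)$ equals
$$
\sum_{i,j\ge0}\psi_i\psi_j\ \frac1n\sum_{k=1}^ne_{k-i}e_{k+h-j}.
$$
If $j\ne i+h$, the inner average has orthogonal terms and is $O(n^{-1/2})$ in $L^2$. If $j=i+h$, it differs from $S_n$ by $O(i/n)$ in $L^1$. Thus
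$$
\mathbb E^\theta|\hat\gamma(h)-S_ng_\theta(h)|\lesssim n^{-1/2}.
$$

Chebyshev's inequality, applied to the martingale differences $e_k^2-\mathbb E^\theta[e_k^2\mid\mathcal F_k]$, gives $\mathbb P^\theta(S_n<v/2)\lesssim1/n$. Moreover $g_\theta(0)\ge1$, and
$$
S_ng_\theta(0)\big(\hat\rho(h)-\rho_\theta(h)\big)=\hat\rho(h)\big(S_ng_\theta(0)-\hat\gamma(0)\big)+\hat\gamma(h)-S_ng_\theta(h).
$$
By Markov's inequality, $\hat\Gamma=(\bar U,\hat\rho(1),\dots,\hat\rho(h_0))$ therefore satisfies
$$
\mathbb P^\theta\big(\sqrt n\,|\hat\Gamma-\Gamma(\theta)|>\lambda\big)\lesssim\frac1\lambda+\frac1n.
\tag{6.8}
$$

**Step 2: $\Gamma$ controls $\Delta$.** Let $\theta,\theta'\in\Theta$ and $\epsilon=|\Gamma(\theta)-\Gamma(\theta')|$. On the unit circle, $f_\theta=|\Psi_\theta|^2/g_\theta(0)$ is bounded above and away from zero, uniformly on $\Theta$. Its Fourier coefficients are $\rho_\theta(|h|)$. We can write
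$$
f_\theta-f_{\theta'}=\frac{\Pi}{|\Phi_\theta\Phi_{\theta'}|^2},
$$
where $\Pi$ is a real trigonometric polynomial of degree at most $h_0$. By Parseval's identity,
$$
\|\Pi\|_{L^2}^2\lesssim\int(f_\theta-f_{\theta'})\,\Pi\lesssim\epsilon\,\|\Pi\|_{L^2}.
$$
Hence $\|\log f_\theta-\log f_{\theta'}\|_{L^2}\lesssim\|f_\theta-f_{\theta'}\|_{L^2}\lesssim\epsilon$.

The function $\Psi_\theta$ has a holomorphic logarithm near the closed unit disc that vanishes at $0$. This logarithm is the projection of $\log f_\theta$ onto the positive frequencies. So $\|\log\Psi_\theta-\log\Psi_{\theta'}\|_{L^2}\lesssim\epsilon$.

These logarithms have uniformly bounded real parts, and $1/\Psi_\theta=1-C_\theta$. It follows that $\|C_\theta-C_{\theta'}\|_{L^2}\lesssim\epsilon$. Using (2.3) and the identity $\mu(\theta)=\nu(\theta)(1-C_\theta(1))$, we obtain
$$
\Delta(\theta,\theta')\lesssim|\Gamma(\theta)-\Gamma(\theta')|.
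$$

**Step 3: conclusion.** The map $\Gamma$ is continuous and $\Theta$ is compact, so we may take for $\hat\theta_n$ a measurable minimizer of $|\hat\Gamma-\Gamma(\cdot)|$ over $\Theta$. Then $|\Gamma(\hat\theta_n)-\Gamma(\theta)|\le2|\hat\Gamma-\Gamma(\theta)|$. By Step 2, the bound (6.8) also holds for $\mathbb P^\theta(\sqrt n\,\Delta(\hat\theta_n,\theta)>\lambda)$. Since $\Delta$ is bounded, this probability vanishes unless $\lambda\lesssim\sqrt n$, in which case $1/n\lesssim1/\lambda$. ∎
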